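# A Nonlinear Theory of the Zeroth-Order Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers have been observed to train neural networks with the Hessian trace just below $2/h$, where $h$ is the effective step size. The existing explanation is a stability calculation for quadratics. We prove a law that holds on nonconvex losses, away from minimizers, and without linearization. When the effective rank is high and single steps are short, the normalized trace $\theta=\frac h2\operatorname{Tr}\nabla^2f$ satisfies
$$\langle\theta\rangle+\langle(\theta-1)^2\rangle\le 1+o(1)$$
in time average, unless the gradient norm or the step size changes exponentially. The proof is a phase-space volume argument. We draw three consequences. ZO gradient descent, with or without momentum, is at the edge of stability whenever its gradient norm is steady and its loss falls slowly. ZO-Adam with a scalar second moment reaches the edge in polynomial time on a broad class of nonconvex losses, from any non-stationary initialization. Finally, in a high-dimensional valley, ZO gradient descent converges to a central flow, in which the trace is the constraint and the log-determinant of the Hessian supplies the restoring force.

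## 1 Introduction

ZO methods replace backpropagation by differences of loss values along random directions. Their low memory cost has made them a practical tool for fine-tuning large models (Malladi et al., 2023). The step sizes used in practice, however, are at the limit of what descent-based analyses can describe.

Gradient descent (GD) with step size $\eta$ typically trains at the *edge of stability* (EoS), with top Hessian eigenvalue near $2/\eta$ (Cohen et al., 2021). Song et al. (2026) discovered the ZO counterpart. They computed mean-square stability thresholds on quadratics, showed that the trace dominates them, and observed that the trace settles near the threshold when networks are trained.

A quadratic has constant curvature, so this theory cannot say how curvature behaves during training. Three questions remain: (*i*) *does the step size control the trace on a general loss*, (*ii*) *when does training stay at the threshold*, and (*iii*) *what path does it follow there*? Song et al. pose the last one as the problem of finding a ZO central flow.

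Section 4 answers the first question with an inequality that needs no convexity, no nearby minimizer and no mixing assumption. Section 5 uses it to address the other two. Table 1 summarizes the results.

The main technical idea is to embed the iterates in a Brownian motion with drift, and to compare that process with noisy gradient *ascent*. Ascent expands volume at a rate proportional to the trace. Above the threshold, this expansion outweighs the cost of changing the drift, so the iterates cannot stay in a region of moderate volume.

**Table 1.** Summary of results. The edge is $\theta=1$, and regular steps are defined in Section 4.

| Method | Setting | Conclusion |
|---|---|---|
| All methods (Theorem 1) | Any loss, regular steps | $\langle\theta\rangle+\langle(\theta-1)^2\rangle\le1+o(1)$ |
| ZO-GD, ZO-GDM (Theorem 2) | Also steady gradient norm and slow descent | $\langle(\theta-1)^2\rangle=o(1)$ |
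| Scalar ZO-Adam (Theorem 3) | High effective rank near critical points | $\langle(\theta-1)^2\rangle=o(1)$ |
| ZO-GD, ZO-GDM (Theorem 4) | Sharp valley | Convergence to a central flow |

## 2 Related work

**Zeroth-order optimization.** The closest work is Song et al. (2026), whose theorems concern quadratics and freeze Adam's preconditioner. Kyo (2026) computes the threshold for sign directions on diagonal quadratics. That paper also argues, through a mean-field approximation, that ZO-Adam raises its step size to the threshold. Zhang et al. (2025) find a bias toward small trace that comes from the smoothing radius. The effects studied here are present at radius zero.

**Edge of stability.** Damian et al. (2023) explain the EoS of GD through a local self-stabilization mechanism. Cohen et al. (2025) derive central flows heuristically. Berthier (2026) obtains the GD central flow by a formal expansion in a sharp valley, assuming that the limit stays in the stable set. We use his valley model, and for ZO methods we prove that assumption.

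**Balance laws.** Telescoping the loss gives weighted averages of curvature (Yaida, 2019; Litman, 2026), and our Lemma 4 is of this kind. Such identities allow excursions above and below the threshold to cancel. Litman's concentration result accordingly assumes that the total excess is finite. Theorem 1 supplies a second, unweighted inequality that controls the excursions. Its proof is inspired by the positivity of entropy production (Ruelle, 1996; Seifert, 2005). That isotropic noise creates a log-determinant drift along minimizers is known from Li et al. (2022), building on Katzenberger (1991). There the noise level is prescribed, whereas here the dynamics select it.

## 3 Preliminaries

We minimize $f\in C^2(\mathbb R^d)$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and assume
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|_\infty .$$
Every loss with a Lipschitz Hessian satisfies this for some $M$. Along the iterates, put
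$$g_k=\nabla f(x_k),\quad G_k=|g_k|^2,\quad H_k=\nabla^2f(x_k),\quad S_k=\operatorname{Tr}H_k,$$
and assume $g_0\ne0$.

Let $u_k\sim\mathcal N(0,I)$ be independent and let $p_k=\langle u_k,g_k\rangle$. We use the estimator $p_ku_k$. It is the two-point estimator in the limit of zero smoothing radius, and equals it on quadratics. All methods have the form
$$m_{k+1}=\beta m_k+(1-\beta)p_ku_k,\qquad x_{k+1}=x_k-h_km_{k+1},\qquad m_0=0,$$
with $\beta\in[0,1)$.

**ZO Gradient Descent (ZO-GD)** has $\beta=0$ and $h_k=h=\eta$.

**ZO Gradient Descent with Momentum (ZO-GDM)** has $h_k=h=\eta/(1-\beta)$.

**Scalar ZO-Adam** has
$$v_{k+1}=(1-\gamma)v_k+\gamma p_k^2,\qquad h_k=\eta/\sqrt{v_{k+1}},\qquad v_0=G_0,$$
where $\gamma=1-\beta_2$. This is ZO-Adam with $u_k\odot u_k$ replaced by its mean in the second moment. There is no additive constant, and the choice of $v_0$ replaces bias correction.

The **normalized trace** is $\theta_k=h_kS_k/2$. For each method, the mean-square threshold of Song et al. is $\theta_k=1-O(h_k\|H_k\|)$.

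## 4 Nonlinear stability analysis

Fix $\Theta\ge1$. The constants $C,C_0$ are large, $c$ is small, and they depend only on $\beta$ and $\Theta$. Given a horizon $K$ and an accuracy $\delta\in(0,c)$, set
$$L=C_0\log K,\qquad \varepsilon=(\delta/L)^4 .$$
We assume throughout that $1/\varepsilon\le d\le K$, and that $0<\gamma\le1/d$ for scalar ZO-Adam. Proofs are in Appendix A.

**Definition 1 (Regular step).** Step $k$ is *regular* if
$$|\theta_k|\le\Theta,\qquad h_k\|H_k\|_F\le\varepsilon,\qquad h_k^2Md\,|g_k|\le\varepsilon^2 .$$

Regularity does not presuppose stability, because $\Theta$ is arbitrary. At the edge, the second condition asks that $\operatorname{Tr}H_k/\|H_k\|_F$ exceed a power of $L/\delta$. The third asks that one step change the Hessian little.

For example, suppose $h\asymp1/d$, $\|H_k\|=O(1)$, $M=O(1)$ and $|g_k|=O(\sqrt d)$. This is the scaling of a two-layer mean-field network whose neurons and their derivatives are bounded. Then all steps are regular once $\varepsilon\gg d^{-1/4}$.

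For a window $I=[k_0,k_1)\subset[0,K)$ of $n$ steps, let $\langle\cdot\rangle_I$ denote the average over $I$. Define
$$\Lambda_I=\max_{k\in I}\log\frac{|g_k|}{|g_{k_0}|}+\max_{k\in I}\Big|\log\frac{h_k}{h_{k_0}}\Big|,\qquad \mathrm{Err}_I=\delta+\frac{d\,(L+\Lambda_I)}{n}.$$

**Theorem 1 (Trace inequality).** *For each of the three methods, the following holds with probability at least $1-1/K$. For every window $I$ such that steps $0,\dots,k_1-1$ are regular,*
$$\langle\theta\rangle_I+\langle(\theta-1)^2\rangle_I\le1+C\,\mathrm{Err}_I. \tag{1}$$

Equivalently, $\langle\theta(\theta-1)\rangle_I\le C\,\mathrm{Err}_I$. In particular, the average trace under ZO-GD is at most $(2/\eta)(1+C\,\mathrm{Err}_I)$. If the average is close to the threshold, then the trace is close to the threshold at most individual steps.

*Proof sketch.* Let $a=h|g|$ and $e=g/|g|$. Up to small errors, the iterates follow a Brownian motion with drift $-e/a$, and one step lasts time $a^2$ on average. Change the drift to $\chi e/a$, a multiple of $\nabla f$. By Girsanov's theorem this costs $(1+\chi)^2/2$ in log-likelihood per step. By Liouville's formula the new flow increases log-volume by $2\chi\theta$ per step. The difference is largest at $\chi=2\theta-1$, where it equals $2\theta(\theta-1)$. Its sum cannot exceed the available log-volume, which is of order $d(L+\Lambda_I)$. The best $\chi$ depends on the path, but it varies slowly, so a union bound over its possible profiles is cheap. ∎

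**Remark 1 (The growth term is necessary).** On $f(x)=|x|^2/2$, ZO-GD changes $\log|g_k|$ by $2\theta(\theta-1)/d$ per step on average, to leading order.

**Remark 2 (GD obeys no such law).** In one dimension, take $f'(\pm1)=\pm2/\eta$ and $f''(1)=1/\eta$. Then $\{1,-1\}$ is an attracting cycle of GD, however large $f''(-1)$ is.

## 5 Zeroth-order optimization reaches the edge of stability

### 5.1 Constant step sizes

A run may converge to a flat minimum and never approach the threshold, so a lower bound on the trace needs a hypothesis. The following two statistics involve no curvature:
$$V_I^2=\Big\langle\Big(\frac{G}{\langle G\rangle_I}-1\Big)^2\Big\rangle_I,\qquad D_I=\frac{(f(x_{k_0})-f(x_{k_1}))_+}{h\sum_{k\in I}G_k}.$$
The first measures fluctuations of the gradient norm. The second is the fraction of the first-order loss decrease that is actually achieved.

**Theorem 2 (EoS of ZO-GD and ZO-GDM).** *With probability at least $1-1/K$, for every window $I$ such that steps $0,\dots,k_1$ are regular,*
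$$\langle(\theta-1)^2\rangle_I\le V_I^2+2D_I+C\,\mathrm{Err}_I .$$

A long regular run can therefore be away from the edge only if its loss falls quickly or its gradient norm is unsteady, as in a catapult or in convergence to a critical point.

### 5.2 Adaptive step sizes

For the adaptive method we need no hypothesis on the trajectory.

**Theorem 3 (EoS of scalar ZO-Adam).** *Take $\Theta=100$. Let $P,\kappa\ge1$ and $S_*\in[1/P,P]$. Suppose that $\sup\|\nabla^2f\|$, $M$, $f(x_0)-\inf f$ and $1/|g_0|$ are at most $P$. Suppose also that whenever $|\nabla f(x)|\le1/P$,*
$$S_*\le\operatorname{Tr}\nabla^2f(x)\le\kappa S_*,\qquad \|\nabla^2f(x)\|_F\le\frac{\varepsilon}{200}\operatorname{Tr}\nabla^2f(x). \tag{2}$$
*Let*
$$\delta\le\frac cL,\qquad\gamma\le\frac c{dL},\qquad\eta\le\frac{c\gamma^6}{P^2},\qquad K\ge\frac{P^2}{\delta\eta^2}.$$
*Then, with probability at least $1-1/K$, all steps $k\le K$ are regular and*
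$$\frac1K\sum_{k<K}\Big(\frac{\eta\operatorname{Tr}H_k}{2\sqrt{v_{k+1}}}-1\Big)^2\le C\kappa\delta .$$

The loss may have saddles, degenerate minima and many basins. If $P$ is polynomial in $d$, then $1/\gamma$, $1/\eta$ and $K$ can be chosen polynomial in $d$. With $\delta=c/L$, condition (2) then asks for a ratio $\operatorname{Tr}H/\|H\|_F$ of order $(\log d)^8$ near critical points.

### 5.3 The central flow

Fix $q$, write $x=(s,z)\in\mathbb R^q\times\mathbb R^{d-q}$, and let $d\to\infty$. Consider ZO-GD or ZO-GDM on $f=F+\alpha U$. Here $F$ forms a valley with floor $\{z=0\}$, and $\alpha U$ tilts it. We assume the following, with constants independent of $d$.

- **(V1)** $F(s,0)=0$, $\nabla F(s,0)=0$ and $A(s):=\nabla_z^2F(s,0)\succeq cI$. The derivatives of $F$ of orders 2 to 6, and of $U$ of orders 1 to 4, are bounded in operator norm. The function $U_0(s)=U(s,0)$ does not depend on $d$.
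- **(V2)** $h\asymp1/d$, and the pointwise limits
$$\vartheta(s)=\lim\tfrac h2\operatorname{Tr}A(s),\qquad \ell(s)=\lim\tfrac h4\log\det A(s)$$
exist. On $\{\vartheta=1\}$ we have $\langle\nabla\vartheta,\nabla\ell\rangle\ge c$.
- **(V3)** $d^{-C}\le\alpha=o(1/\log d)$.

By (V1), the limits in (V2) are locally uniform together with three derivatives.

**Definition 2 (ZO central flow).** A central flow is a Lipschitz pair $(s(t),\lambda(t))$ with $\lambda(0)=0$ such that, for almost every $t$,
$$\dot s=-\nabla U_0(s)-\dot\lambda\,\nabla\ell(s),\qquad\vartheta(s)\le1,\qquad\dot\lambda\ge0,\qquad\dot\lambda\,(1-\vartheta(s))=0. \tag{3}$$

Below the edge this is gradient flow. On the edge,
$$\dot\lambda=\frac{(-\langle\nabla\vartheta,\nabla U_0\rangle)_+}{\langle\nabla\vartheta,\nabla\ell\rangle},$$
so the flow stays there for as long as gradient flow would increase the trace.

**Theorem 4 (Convergence to the central flow).** *Assume (V1)–(V3), and let $x_0=(s_0,0)$ with $\vartheta(s_0)<1$. There is a unique central flow from $s_0$. If $\nabla U_0$ does not vanish on $s([0,T])$, then, in probability,*
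$$\max_{k\le T/(\alpha h)}\Big(\big|x_k-(s(\alpha hk),0)\big|+\big|\theta_k-\vartheta(s(\alpha hk))\big|\Big)\longrightarrow0 .$$

## 6 Discussion

**Why the trace sits slightly below the threshold.** By (1), the gap $1-\langle\theta\rangle$ is at least the mean squared distance from the edge, up to the error term. Fluctuations in either direction force the average down.

**The constraint and the force are different.** The central flow of GD is a projected gradient flow, so one might expect the ZO flow to be projected along $\nabla\operatorname{Tr}H$. Instead it is reflected along $\nabla\log\det A$. Its rest points on the edge are critical points of $U_0+\dot\lambda\,\ell$. The trace sets the strength of the regularization, and the determinant is the regularizer.

**The central flow can increase the loss.** Suppose that at a point of the edge $\nabla\vartheta$ and $\nabla\ell$ make an angle $\phi\in(0,\pi/2)$, and that $-\nabla U_0$ bisects it. Then (3) gives
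$$\frac{d}{dt}U_0=|\nabla U_0|^2\Big(\frac{\cos^2(\phi/2)}{\cos\phi}-1\Big)>0 .$$

**Scope.** We treat full-batch training at zero smoothing radius. Coordinatewise ZO-Adam with Gaussian directions is not covered. Theorem 1 is informative on windows much longer than $d\log K$. Theorem 3 needs polynomially small $\gamma$ and $\eta$. Theorem 4 needs a floor of fixed dimension and well-conditioned walls. We have not optimized exponents, and the bounds are not numerically useful at the sizes of existing experiments.

## 7 Conclusion

At high effective rank, the threshold $\operatorname{Tr}H=2/h$ constrains the full nonlinear ZO dynamics, because exceeding it requires phase-space volume to keep growing. Combined with the balance of the loss, this gives edge-of-stability theorems on nonconvex landscapes and a rigorous ZO central flow. Mini-batches, finite smoothing and valleys of growing dimension remain open.

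## A Proofs for the nonlinear stability analysis

Appendix A.1 constructs a Brownian motion with drift that stays close to the iterates. Appendix A.2 proves a volume bound for any such process. Appendices A.3–A.6 prove the four theorems in order.

### A.1 Brownian embedding and local estimates

Put $B=\lceil L/\delta^2\rceil$, so that
$$BL^2\varepsilon\le2\delta^2/L,\qquad B/\delta\le1/\varepsilon\le d .$$

**The embedding.** Let $W$ be a Brownian motion in $\mathbb R^d$. Let $\xi_k$ be i.i.d. standard normals, independent of $W$. Let $\mathcal G_t$ be generated by all the $\xi_k$ and by $W$ up to time $t$. Start from $\tau_0=0$. Given $x_k$, set $p_k=\xi_k|g_k|$, which determines $h_k$, and define
$$e_k=g_k/|g_k|,\qquad a_k=h_k|g_k|,\qquad\tau_{k+1}=\tau_k+a_k^2\xi_k^2,$$
$$\tilde u_k=-\frac{W_{\tau_{k+1}}-W_{\tau_k}}{a_k\xi_k},\qquad\zeta_k=\langle\tilde u_k,e_k\rangle,\qquad u_k=\tilde u_k+(\xi_k-\zeta_k)e_k .$$
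If $g_k=0$, use $a_k=1$ and a fixed unit vector $e_k$. Lemma 1 excludes this case wherever we use the construction.

By the strong Markov property, $\tilde u_k$ is standard Gaussian given $\mathcal G_{\tau_k}$. Hence the $u_k$ are i.i.d. standard Gaussian, $\langle u_k,g_k\rangle=p_k$, and all the $\xi_k,\zeta_k$ are independent standard normals. The iterates thus have the correct law.

We remove momentum by the usual change of variables $y_k=x_k-\frac{\beta}{1-\beta}h_{k-1}m_k$, with $y_0=x_0$. Put
$$r_k=\tfrac\beta{1-\beta}(h_{k-1}-h_k)m_k,\qquad\omega_k=|h_{k-1}/h_k-1|,$$
both taken to be zero for $k\le0$. They vanish for constant step sizes. Direct substitution gives
$$y_{k+1}-y_k=-h_kp_ku_k+r_k=(W_{\tau_{k+1}}-W_{\tau_k})-\frac{e_k}{a_k}(\tau_{k+1}-\tau_k)+a_k\xi_k\zeta_ke_k+r_k. \tag{4}$$

**The good event.** Let $\mathcal E$ be the event that the following hold for all $k\le2K$.

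- **(E1)** $|\xi_k|,|\zeta_k|\le\sqrt L$.
- **(E2)** $\|w\|_\infty\le\sqrt L$ and $|H_kw|\le\sqrt L\|H_k\|_F$, for $w=u_k$ and for every $w=(W_t-W_{\tau_k})/(a_k\xi_k)$ with $t\in[\tau_k,\tau_{k+1}]$.
- **(E3)** The sums of $\xi_j^2-1$ and of $\xi_j\zeta_j$ over $k\le j<k+B$ have modulus at most $\delta B$.
- **(E4)** $|u_k^\top H_ku_k-S_k|\le L\|H_k\|_F$. Also $|\langle u_k,w\rangle|\le\sqrt L|w|$ for $w=H_km_k$ and for $w=\nabla f(y_k)-g_k$.

Gaussian concentration, Lévy's maximal inequality and Bernstein's inequality, applied conditionally on the past, give
$$\mathbb P(\mathcal E^c)\le CKd\,e^{-cL}\le1/(2K).$$
All pathwise estimates below are on $\mathcal E$.

**A local norm.** Define $\|w\|_k=\|w\|_\infty+h_k|H_kw|/\varepsilon$. At a regular step, $e_k$ and the vectors in (E2) have norm at most $2\sqrt L$. Moreover, if $\|w\|_k\le\mu a_k$ and $\mu\varepsilon\le1$, then
$$|\nabla f(x_k+w)-g_k|\le2\mu\varepsilon|g_k|,\qquad h_kd\,\|\nabla^2f(x_k+w)-H_k\|\le\mu\varepsilon^2. \tag{5}$$
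Indeed, the first left-hand side is at most $|H_kw|+M\sqrt d\|w\|_\infty^2$, and the second is at most $\mu h_k^2Md|g_k|$.

**Lemma 1 (Slow variation).** *If steps $0,\dots,k$ are regular, then*
$$\|m_{k+1}\|_k\le3L|g_k|,\qquad|g_{k+1}-g_k|\le6L\varepsilon|g_k|.$$
*The ratios $h_{k+1}/h_k$ and $\|\cdot\|_{k+1}/\|\cdot\|_k$ are $1+O(L^2\varepsilon)$, and $\theta_{k+1}-\theta_k=O(L^2\varepsilon)$. For scalar ZO-Adam, $\gamma G_{k+1}\le CL\varepsilon\,v_{k+1}$.*

*Proof.* We argue by induction. The previous step, (E1) and (E2) give
$$\|m_{k+1}\|_k\le\big[3\beta(1+CL^2\varepsilon)+2(1-\beta)\big]L|g_k|\le3L|g_k|.$$
Now (5) with $\mu=3L$ gives the gradient bound, and also $h_kd\|H_{k+1}-H_k\|\le3L\varepsilon^2$.

For scalar ZO-Adam, let $N_0=\lfloor1/(L\varepsilon)\rfloor\ge B$. Over the last $N_0$ steps, $G$ changes by a bounded factor. Also $(1-\gamma)^{N_0}\ge1/2$, because $\gamma\le\varepsilon$. It follows that $v_{k+1}\ge c\gamma N_0G_{k+1}$: use (E3) if $k+1\ge N_0$, and use $v_0=G_0$ otherwise. This is the last claim. With (E1), it gives $v_{k+2}/v_{k+1}=1+O(L^2\varepsilon)$.

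The claims about the norm and $\theta$ follow from the bounds on the changes of $h$ and $H$. ∎

Thus, over $O(B)$ regular steps, the relative changes of $g_k$, $h_k$ and $\|\cdot\|_k$ are $O(\delta^2/L)$, and so is the change of $\theta_k$. Over $B/\delta$ steps they are $O(\delta)$.

Consequently, on a regular window of length at least $d$,
$$\sum\xi_k^2\varphi_k=\sum\varphi_k+O\Big(\delta\sum\Phi_k\Big) \tag{6}$$
for each of the pairs $(\varphi,\Phi)=(\theta(\theta-1),1)$, $(hG(\theta-1),hG)$ and $(hG,hG)$. To see this, apply (E3) on blocks of length $B$. The last incomplete block contributes at most $C\delta$ times the sum of $\Phi$ over the last $B/\delta$ steps.

**Lemma 2 (Brownian shadow).** *There is a progressively measurable $b$ with bounded paths such that $Y_t=x_0+W_t+\int_0^tb$ has the following property on $\mathcal E$. If $k<K$, steps $0,\dots,k$ are regular and $t\in[\tau_k,\tau_{k+1})$, then*
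$$\|Y_t-x_k\|_k\le CBLa_k,\qquad a_kb_t=-e_k+\pi_k,\qquad|\pi_k|^2\le C\delta^2+\frac{CL^2d}B\sum_{j=k-2B}^k\omega_j^2 .$$

*Proof.* We collect the last two terms of (4) over a block and add them as drift during the next block. Let $J_i=[iB,(i+1)B)$, $R_{-1}=0$ and
$$R_i=\sum_{j\in J_i}(a_j\xi_j\zeta_je_j+r_j).$$
For $k\in J_i$ and $t\in[\tau_k,\tau_{k+1})$, set
$$b_t=-\frac{e_k}{a_k}+\frac{R_{i-1}}{a_k^2\sum_{j\in J_i}\xi_j^2},$$
and set $b_t=0$ for $t\ge\tau_K$. This process is adapted because every $\xi_j$ is $\mathcal G_0$-measurable.

The second term integrates to exactly $R_{i-1}$ over block $i$. By (4), $y_k-Y_{\tau_k}$ is therefore a fraction of $R_{i-1}$ plus a partial sum of $R_i$. Each of these at most $2B$ summands has $\|\cdot\|_k$-norm $O(La_k)$. So do $y_k-x_k$ and $Y_t-Y_{\tau_k}$. This proves the first bound.

Freezing $a_je_j$ within a block and using (E1) and (E3) gives $|\sum_{J_{i-1}}a_j\xi_j\zeta_je_j|\le C\delta Ba_k$. Also $|r_j|\le CL\sqrt d\,\omega_ja_j$. The bound on $\pi_k$ follows from (E3) and Cauchy–Schwarz. ∎

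### A.2 A volume bound for Brownian motion with drift

**Lemma 3 (Volume bound).** *Let $Y_t=y+W_t+\int_0^tb$, where $b$ is progressively measurable with bounded paths. Fix $0<t_1\le T$ and $R,\mu>0$. Let $\mathsf c(t,x)$ be a deterministic vector field that is $C^1$ in $x$, piecewise constant in $t$, and zero for $t<t_1$. With probability at least $1-2e^{-\mu}$, either $\|Y_T-y\|_\infty>R$ or*
$$\int_0^T\Big[\operatorname{div}\mathsf c(t,Y_t)-\frac{1+\delta}2|\mathsf c(t,Y_t)-b_t|^2\Big]dt\le d\log\frac R{\sqrt{t_1}}+\frac{2\mu}\delta .$$

*Proof.* Define
$$\mathsf M=\int_0^T\langle\mathsf c(t,Y_t)-b_t,dW_t\rangle,\qquad\mathsf Q=\int_0^T|\mathsf c(t,Y_t)-b_t|^2dt .$$
For a path $X$, define
$$\mathsf J(X)=\int_0^T\operatorname{div}\mathsf c(t,X_t)\,dt,\qquad\Psi(X)=e^{\mathsf J(X)}\mathbf 1\{\|X_T-y\|_\infty\le R\}.$$

Let $X$ solve $dX=\mathsf c(t,X)dt+dW$ from $y$, and put $\Psi(X)=0$ if it explodes by time $T$. Apply Girsanov's theorem, stopped when the integral defining $\mathsf Q$ reaches a given level, and let that level increase. This gives
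$$\mathbb E\big[e^{\mathsf M-\mathsf Q/2}\Psi(Y)\big]\le\mathbb E\,\Psi(X).$$

Condition on the increments of $W$ after $t_1$. On its open domain, the map $X_{t_1}\mapsto X_T$ is then an injective $C^1$ flow map. By Liouville's formula its Jacobian determinant is $e^{\mathsf J(X)}$. The density of $X_{t_1}$ is at most $(2\pi t_1)^{-d/2}$. Changing variables gives
$$\mathbb E\,\Psi(X)\le(2\pi t_1)^{-d/2}(2R)^d\le(R/\sqrt{t_1})^d .$$

By Markov's inequality, outside an event of probability $e^{-\mu}$, the bound $\|Y_T-y\|_\infty\le R$ implies
$$\mathsf M-\mathsf Q/2+\mathsf J(Y)\le d\log(R/\sqrt{t_1})+\mu .$$
Since $\mathbb E\,e^{-\delta\mathsf M-\delta^2\mathsf Q/2}\le1$, outside another such event we have $-\mathsf M\le\delta\mathsf Q/2+\mu/\delta$. Adding the two inequalities proves the lemma. ∎

### A.3 Proof of Theorem 1

We may assume $n\ge d$, since otherwise (1) follows from $|\theta_k|\le\Theta$.

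**A union bound over comparison fields.** A *code* consists of a starting step $k_0<K$, an integer $N\ge1$, a radius $R$, and triples $(\sigma_i,\nu_i,\chi_i)$ for $0\le i<N$. We require
$$R,\sigma_i\in a_{k_0}e^{\delta\mathbb Z},\qquad\nu_i\in|g_{k_0}|e^{\delta\mathbb Z},\qquad\chi_i\in\delta\mathbb Z,$$
with all integer indices at most $K^3$ in modulus. There are at most $K^{CN}$ codes with a given $N$.

A code defines times $t_0=\tau_{k_0}$ and $t_{i+1}=t_i+B\sigma_i^2$. It also defines a field that vanishes on $[t_0,t_1)$ and equals
$$\mathsf c(t,x)=\frac{\chi_i}{\sigma_i\nu_i}\nabla f(x)\qquad\text{for }t\in[t_i,t_{i+1}),\ 1\le i<N .$$
Given $\mathcal G_{\tau_{k_0}}$, the times and the field are deterministic. Apply Lemma 3 conditionally, with $\mu=LN$, and sum the failure probabilities. For $C_0$ large, with probability at least $1-1/(2K)$, every code with $\|Y_{t_N}-Y_{t_0}\|_\infty\le R$ satisfies
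$$\int_{t_0}^{t_N}\Big[\operatorname{div}\mathsf c-\frac{1+\delta}2|\mathsf c-b|^2\Big]dt\le d\log\frac R{\sigma_0}+\frac{2LN}\delta. \tag{7}$$
From now on we work on the intersection of this event with $\mathcal E$.

**Choice of the code.** Given $t_i$, let $j$ be the step with $\tau_j\le t_i<\tau_{j+1}$. Take for $\sigma_i,\nu_i,\chi_i$ the grid points nearest to $a_j$, $|g_j|$ and $2\theta_j-1$. Let $N$ be the last index with $t_N<\tau_{k_1}$.

By (E3) and Lemma 1, each $[t_i,t_{i+1})$ meets $O(B)$ steps of $I$, and any $B$ consecutive steps contain $O(1)$ of the $t_i$. Hence $1\le N\le Cn/B$. By Lemmas 1 and 2,
$$\|Y_{t_N}-Y_{t_0}\|_\infty\le CnL\max_Ia_k,$$
so we can choose $R$ with $\log(R/\sigma_0)\le CL+\Lambda_I$. Lemma 1 also shows that all grid indices are in the allowed range. The right side of (7) is thus at most $Cn\,\mathrm{Err}_I$.

**Evaluation of the integrand.** Let $t\in[t_1,t_N)$ belong to step $k$. Lemma 2 and (5), with $\mu=CBL$, give
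$$a_k\mathsf c(t,Y_t)=(2\theta_k-1)e_k+O(\delta),\qquad a_k^2\operatorname{div}\mathsf c(t,Y_t)=2\theta_k(2\theta_k-1)+O(\delta).$$
In particular $a_k(\mathsf c-b)=2\theta_ke_k-\pi_k+O(\delta)$. So $a_k^2$ times the integrand in (7) equals
$$2\theta_k(\theta_k-1)+O(\delta+|\pi_k|^2/\delta).$$
On $[t_0,t_1)$ the same quantity is $O(1+|\pi_k|^2)$.

Step $k$ lasts time $a_k^2\xi_k^2$, and the end intervals $[t_0,t_1)$ and $[t_N,\tau_{k_1})$ meet $O(B)$ steps. Using $B\le d$, (6), (E3) and Lemma 2, we obtain
$$\sum_{k\in I}\theta_k(\theta_k-1)\le Cn\,\mathrm{Err}_I+\frac{CL^2d}\delta\sum_{j=k_0-2B}^{k_1-1}\omega_j^2 .$$

For constant step sizes the last sum vanishes. For scalar ZO-Adam, Lemma 1 gives $\omega_j^2\le CL^2\varepsilon\,|\log(v_{j+1}/v_j)|$. Since $\log v$ falls by at most $2\gamma$ per step, its total variation over these steps is at most $C(\gamma n+\Lambda_I+1)$. As $\gamma d\le1$, the last term is at most
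$$C\delta^3d(\gamma n+\Lambda_I+1)\le Cn\,\mathrm{Err}_I .\qquad∎$$

### A.4 Proof of Theorem 2

**Lemma 4 (Loss balance).** *For each of the three methods, if $n\ge d$ and steps $0,\dots,k_1$ are regular, then*
$$f(x_{k_1})-f(x_{k_0})=\sum_{k\in I}h_kp_k^2(\theta_k-1)+O\Big(\delta\sum_{k\in I}h_kp_k^2\Big).$$
*The same holds with $G_k$ in place of $p_k^2$.*

*Proof.* Every point used below is within $CLa_k$ of $x_k$ in $\|\cdot\|_k$. For $w,w'\in\{m_k,m_{k+1},p_ku_k\}$, (5) shows that replacing the Hessian at such a point by $H_k$ changes $h_kw^\top\nabla^2f\,w'$ by $O(L^3\varepsilon^2G_k)$. By (E4), (5) and Lemma 1,
$$h_kp_k^2\,u_k^\top H_ku_k=2\theta_kp_k^2+O(L^2\varepsilon G_k),\qquad h_kp_k\,u_k^\top H_km_k=O(L^2\varepsilon G_k),$$
$$p_k\langle u_k,\nabla f(y_k)\rangle=p_k^2+O(L^2\varepsilon G_k).$$

Put $\Gamma_k=h_k|m_k^\top H_km_k|$. The first two estimates give
$$\Gamma_{k+1}\le(1+CL^2\varepsilon)(\beta^2\Gamma_k+CLG_k),$$
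so $\Gamma_k\le CLG_k$. It follows that $\langle g_{k+1},m_{k+1}\rangle=\beta\langle g_k,m_k\rangle+O(LG_k)$, so $|\langle g_k,m_k\rangle|\le CLG_k$.

Taylor's formula now yields
$$f(y_k-h_kp_ku_k)-f(y_k)=h_kp_k^2(\theta_k-1)+O(L^2\varepsilon\,h_kG_k),$$
$$f(y_{k+1})-f(y_k-h_kp_ku_k)=O(\omega_kL\,h_kG_k),\qquad f(y_k)-f(x_k)=O(L\,h_kG_k).$$
The first two errors are $O(\delta h_kG_k)$. The third occurs only at $k_0$ and $k_1$. There it is $O(\delta\sum_Ih_kG_k)$, because $hG$ changes by a bounded factor over $B/\delta\ge L/\delta$ steps. Summing and applying (6) proves both versions. ∎

*Proof of Theorem 2.* Again assume $n\ge d$. Put $w_k=G_k/\langle G\rangle_I$ and $X=\langle(\theta-1)^2\rangle_I$. By Lemma 4 and Cauchy–Schwarz,
$$1-\langle\theta\rangle_I=\langle w(1-\theta)\rangle_I+\langle(1-w)(1-\theta)\rangle_I\le D_I+C\delta+V_I\sqrt X .$$
Theorem 1 then gives $X\le D_I+C\,\mathrm{Err}_I+(V_I^2+X)/2$. ∎

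### A.5 Proof of Theorem 3

**Bounds up to the first irregular step.** Suppose all steps before $k$ are regular. Lemma 1 gives $a_k\le\eta/\sqrt\gamma$. Recall that $\eta\le c\gamma^6/P^2$ and $1/\varepsilon\le dL\le1/\gamma$. There are two cases.

- If $|g_k|\ge1/(2P)$, then $h_k\le2P\eta/\sqrt\gamma$. Hence step $k$ is regular and $|\theta_k|\le\delta$.
- If $|g_k|\le1/P$ and $\theta_k\le100$, then (2) gives $h_k\le200/S_*\le200P$ and $h_k\|H_k\|_F\le\varepsilon$. Also $h_kMd\,a_k\le\varepsilon^2$, so step $k$ is regular.

Each regular step moves $x$ by at most $3L\eta/\sqrt\gamma$ in $\|\cdot\|_\infty$, and $G_0\le2P^2$. So gradients are at most $K^C$. Together with the bounds on $h_k$, this gives $|\log v_k|\le CL$.

Put $n_0=\lceil L/(\gamma\delta)\rceil\le2\gamma^{-2}$. Over $4n_0$ regular steps,
$$g\text{ changes by at most }1/(2P),\qquad S\text{ changes by at most }\delta S_*. \tag{8}$$

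Call step $k$ *active* if $k=0$ or $p_k^2\ge v_k/2$. At an inactive step, $v_{k+1}\le(1-\gamma/2)v_k$. Hence at most $CL/\gamma\le n_0$ consecutive steps are inactive. At an active step, $G_k\ge v_k/(2L)$. So $\Lambda_I\le CL$ for every regular window that starts at an active step.

**All steps are regular.** Suppose $N\le K$ is the first irregular step. Then $|g_N|\le1/P$ and $\theta_N>100$. Put $N'=N-\lceil1/\gamma\rceil$. This is nonnegative, because $h_k\le2\eta P$ for $k\le\lceil1/\gamma\rceil$. Let $k_0$ be the last active step with $k_0\le N'$.

Since $v_{k+1}\ge(1-\gamma)v_k$, (8) gives $\theta_k\ge50$ on $[N',N)$. Since the steps in $(k_0,N']$ are inactive, (8) also gives
$$0\le\theta_k\le200e^{-\gamma(N'-k)/4}\qquad\text{on }[k_0,N').$$
Using $\theta(\theta-1)\ge-\theta$ on this earlier part, we get
$$\sum_{k=k_0}^{N-1}\theta_k(\theta_k-1)\ge\frac{2450-800}\gamma .$$
Theorem 1 bounds the same sum by $C\delta L/\gamma+CdL\le1/\gamma$. This is a contradiction.

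**The volume inequality.** Divide $[0,K)$ into windows that start at active steps and have lengths between $n_0$ and $4n_0$. Let $\mathcal J$ be the union of the windows that start with $|g|\le1/P$. By (8), $|\theta_k|\le\delta$ outside $\mathcal J$. On each window of $\mathcal J$, the trace is positive and constant up to a factor $1\pm\delta$.

Put $w_k=1/h_k$, so that $w_k\theta_k=S_k/2$. Sums without limits run over $k<K$. On each window of $\mathcal J$, Theorem 1 gives $\langle\theta(\theta-1)\rangle\le C\delta$. Multiplying by the nearly constant trace and summing, we get
$$\sum w_k\theta_k^2(\theta_k-1)\le C\delta\sum w_k. \tag{9}$$

**The loss inequality.** Lemma 4 gives
$$(1-C\delta)\sum h_kp_k^2\le P+\eta^2\sum_{k\in\mathcal J}\frac{S_k}2\,\frac{p_k^2}{v_{k+1}}. \tag{10}$$
We estimate both sides using $\gamma p_k^2=v_{k+1}-(1-\gamma)v_k$.

First,
$$\frac{\gamma p_k^2}{v_{k+1}}\le\log\frac{v_{k+1}}{(1-\gamma)v_k}.$$
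Since $|\log v|\le CL$, the average of $p_k^2/v_{k+1}$ on each window is at most $1+C\delta$. So the last sum in (10) is at most $(1+C\delta)\sum_{\mathcal J}w_k\theta_k$.

Second, factoring the difference of squares and using Lemma 1,
$$\frac{\gamma p_k^2}{\sqrt{v_{k+1}}}\ge2(1-\delta)\big(\sqrt{v_{k+1}}-(1-\gamma/2)\sqrt{v_k}\big).$$
Summing gives $\sum h_kp_k^2\ge(1-\delta)\eta^2\sum w_k-2\eta\sqrt{v_0}/\gamma$. The subtracted term is at most $P$. Therefore (10) implies
$$\sum w_k(1-\theta_k)\le C\delta\sum w_k+2P/\eta^2. \tag{11}$$

**Conclusion.** Adding (9) and (11) gives
$$\sum w_k(1-\theta_k)^2(1+\theta_k)\le C\delta\sum w_k+2P/\eta^2 .$$
On the left, $1+\theta_k\ge1/2$ and $w_k\ge S_*/200$. On the right, $P/\eta^2\le\delta S_*K$ by the choice of $K$. Finally, $\sum w_k\theta_k\le\kappa S_*K+\delta\sum w_k$, so (11) gives $\sum w_k\le C\kappa S_*K$. The theorem follows. ∎

### A.6 Proof of Theorem 4

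In this subsection constants may also depend on (V1)–(V3), $q$, $s_0$ and $T$.

**Well-posedness.** Near a point of the edge, $\nabla\ell$ is transverse to the edge. A $C^2$ flow-box change of coordinates maps the edge to a hyperplane and $-\nabla\ell$ to its inward unit normal. Then (3) becomes an equation with Lipschitz drift and reflection in one coordinate. The reflection map
$$\varphi\mapsto\varphi(\cdot)+\sup_{t\le\cdot}(-\varphi(t))_+$$
is Lipschitz in the uniform norm, so Picard iteration gives a unique local solution. Its speed is bounded, so it is global. Moreover, (V2) gives $\dot\lambda\le C_1$ for a constant $C_1$.

**Localization.** Take $K=\lceil T/(\alpha h)\rceil+1$ and $\delta=1/\log d$. Write
$$y_k=(s_k,z_k),\qquad t_k=\alpha hk,\qquad\lambda_k=h\sum_{j<k}G_j .$$
Fix a small $\rho>0$ and a compact neighbourhood $\mathcal D$ of $s([0,T])$ on which $\nabla U_0\ne0$. Let $k_*$ be the first step at which
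$$t_k\ge T,\quad\text{or}\quad\lambda_k\ge C_1T+1,\quad\text{or}\quad|g_k|+|z_k|\ge\rho,\quad\text{or}\quad s_k\notin\mathcal D .$$
Below, $o(1)$ means convergence to zero in probability, uniformly over $k\le k_*$.

Since $M=O(\sqrt d)$, the last two quantities in Definition 1 are $O(d^{-1/2})$. So all these steps are regular, for a suitable constant $\Theta$. By Lemma 1 and (E2), $|x_k-y_k|$ and $|y_{k+1}-y_k|$ are $O(L|g_k|/\sqrt d)$.

By (V1),
$$\nabla_zf=Az+O(|z|^2+\alpha),\qquad\partial_{s_i}f=\alpha\,\partial_iU_0+\tfrac12z^\top(\partial_iA)z+O(\alpha|z|+|z|^3).$$
Hence $G_k\asymp|z_k|^2+\alpha^2$. Cauchy–Schwarz then gives
$$\sum_{j<k_*}\alpha h|z_j|=O(\sqrt\alpha). \tag{12}$$

**A discrete Itô formula.** Let $\varphi$ have bounded second and third derivatives, and bounded gradient on the localization region. Taylor's formula applied to $y_{j+1}=y_j-hp_ju_j$ gives
$$\varphi(y_k)-\varphi(y_0)=\sum_{j<k}\Big[-h\langle g_j,\nabla\varphi(y_j)\rangle+\frac{h^2}2G_j\,\Delta\varphi(y_j)\Big]+o(1). \tag{13}$$
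Indeed, the martingale increments have conditional variance $O(h^2G_j)$. These variances sum to $O(h)$, so Doob's inequality applies. The omitted terms have conditional absolute mean $O(h^2G_j+h^3d^{3/2}|g_j|^3)$, which sums to $O(d^{-1/2})$.

We use (13) three times. First, the coordinates of $s$ give, for $j\le k$,
$$|s_k-s_j|\le C(t_k-t_j+\lambda_k-\lambda_j)+o(1). \tag{14}$$

Second, let $N_i(s)=\int_0^\infty e^{-rA}(\partial_iA)e^{-rA}dr$. Then
$$N_iA+AN_i=\partial_iA,\qquad\operatorname{Tr}N_i=\tfrac12\partial_i\log\det A .$$
Define $\varphi_i(s,z)$ as the $i$th coordinate of $s$ minus $\frac12z^\top N_i(s)z$, with the quadratic term cut off for $|z|\ge1$. The quadratic terms in $\langle\nabla f,\nabla\varphi_i\rangle$ cancel, leaving
$$\langle\nabla f,\nabla\varphi_i\rangle=\alpha\,\partial_iU_0+O(\alpha|z|+|z|^3),\qquad\Delta\varphi_i=-\operatorname{Tr}N_i+O(|z|^2).$$
Replacing $g_j$ by $\nabla f(y_j)$ in (13) costs $o(hG_j)$ per step, because $\nabla_z\varphi_i$ and $\nabla\nabla_sf$ are $O(|z|+\alpha)$. With $\tilde s_k=(\varphi_i(y_k))_{i\le q}$ and (12), we obtain
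$$\tilde s_k=s_0-\sum_{j<k}\Big[\alpha h\nabla U_0(s_j)+hG_j\big(\nabla\ell(s_j)+O(|z_j|)\big)\Big]+o(1). \tag{15}$$

Third, take $\varphi=f$. The vector $\psi(s)=\frac h2\nabla_z\Delta F(s,0)$ is bounded and Lipschitz, uniformly in $d$. Expanding $\Delta f$ around the floor gives
$$F(y_k)=\sum_{j<k}hG_j\Big(\vartheta(s_j)-1+\langle\psi(s_j),z_j\rangle+O(|z_j|^2)\Big)+o(1). \tag{16}$$

**The linear term in (16) is of second order.** Put $Z_k=\max_{j\le k}|z_j|^2$. We claim that
$$|\langle\psi(s_k),z_k\rangle|\le CZ_k+o(1). \tag{17}$$
For $\bar s$ in a $1/d$-net of $\mathcal D$, write
$$z_{j+1}=(I-hA(\bar s))z_j-hE_j-h(p_ju_j-g_j)_z,\qquad E_j=(g_j)_z-A(\bar s)z_j .$$
Unroll this recursion from $z_0=0$ and pair it with $\psi(\bar s)$. Note that $\|(I-hA)^i\|\le e^{-chi}$.

For fixed $k$ and $\bar s$, the last term, stopped at $k_*$, contributes martingale differences with conditional subexponential norms at most $Che^{-ch(k-j)}$. There are polynomially many pairs $(k,\bar s)$. By Bernstein's inequality, all these sums are $O(\sqrt h\log d)$ with probability tending to one.

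Now take $\bar s$ nearest to $s_k$. By (14),
$$|E_j|\le C\big(1+h(k-j)\big)(Z_k+\alpha)+o(1).$$
Summing against the weights $he^{-ch(k-j)}$ proves (17).

**Passage to the limit.** Every subsequence has a further subsequence along which all the errors tend to zero almost surely. We may therefore argue pathwise.

Parametrize the paths by $\sigma=t_k+\lambda_k$, whose increments tend to zero. By (14)–(16) and Arzelà–Ascoli, along a further subsequence $(t_k,\lambda_k,s_k,\tilde s_k,F(y_k))$ converges uniformly to Lipschitz functions $(t,\lambda,s,\tilde s,Q)$ on an interval $[0,\sigma_*]$. Let $Q^*$ be the running maximum of $Q$. Since $F(y_k)\asymp|z_k|^2$, we have $Q\ge0$ and $|\tilde s-s|\le CQ$. Almost everywhere, $t'+\lambda'=1$ and
$$\tilde s'=-\nabla U_0(s)\,t'-\big(\nabla\ell(s)+O(\sqrt Q)\big)\lambda',\qquad Q'=\big(\vartheta(s)-1+O(Q^*)\big)\lambda'. \tag{18}$$

We now apply Theorem 1. Since $c\alpha\le|g_k|\le1$, we have $\Lambda_I=O(\log d)$. Uniformly over windows, (V3) gives
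$$\sum_{k\in I}\alpha h\,\theta_k(\theta_k-1)\le C\delta+C\alpha\log d\longrightarrow0 .$$
Also $\theta_k=\vartheta(s_k)+O(|z_k|)+o(1)$. With (12), this shows that $\int\vartheta(s)(\vartheta(s)-1)\,t'\,d\sigma\le0$ over every interval. Hence
$$t\text{ is constant on every interval on which }\vartheta(s)>1. \tag{19}$$

**The limit stays on the stable part of the floor.** Let $\sigma_0$ be the largest time such that $Q=0$ and $\vartheta(s)\le1$ on $[0,\sigma_0]$. Suppose $\sigma_0<\sigma_*$. We claim that, for $\sigma$ slightly larger than $\sigma_0$,
$$\vartheta(s(\sigma))-1\le CQ^*(\sigma). \tag{20}$$

Only the case $\vartheta(s(\sigma))>1$ needs proof. Let $\sigma_1\in[\sigma_0,\sigma)$ be the last earlier time with $\vartheta(s)=1$. On $[\sigma_1,\sigma]$, the point $s$ is close to the edge, $Q$ is small, and $t'=0$ by (19). So (18) and (V2) give
$$\vartheta(\tilde s)'=-\big\langle\nabla\vartheta(\tilde s),\nabla\ell(s)+O(\sqrt Q)\big\rangle\lambda'\le0 .$$
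Together with $|\tilde s-s|\le CQ$, this proves (20).

By (18) and (20), $Q'\le CQ^*$ just after $\sigma_0$. Gronwall's inequality gives $Q=0$ there, and then (20) gives $\vartheta(s)\le1$. This contradicts the choice of $\sigma_0$.

**Identification of the limit.** We have shown that $Q\equiv0$, $\tilde s=s$ and $\vartheta(s)\le1$. The second equation of (18) becomes $(1-\vartheta(s))\lambda'=0$. The derivative of $\vartheta(s)$ vanishes almost everywhere on $\{\vartheta(s)=1\}$, so the first equation gives $\lambda'\le C_1t'$.

Thus $t$ is a bi-Lipschitz reparametrization, and $(s,\lambda)$ solves (3). By uniqueness it is the central flow. None of the last three stopping conditions can hold in this limit, so for large $d$ the run stops because $t_k\ge T$.

Every subsequential limit is the same. Since $z_k$, $x_k-y_k$ and $\theta_k-\vartheta(s_k)$ all tend to zero uniformly, the theorem follows. ∎
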